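# Near-Optimal Private Tests for Arbitrary Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sensitive datasets are trajectories rather than independent samples. We study how well a differentially private test can tell two Markov chains apart from one trajectory. We introduce an explicit matrix recursion, the *private affinity*, which bounds the error of every private test from below and the error of a polynomial-time test from above. If any $\epsilon$-private test has error $\beta$, ours has error at most $\frac32\sqrt\beta$, with a privacy parameter larger by a factor logarithmic in $\ln(1/\beta)/\epsilon$. No mixing, reversibility or time-homogeneity is assumed, and the factor does not depend on the number of states. For stationary chains that decorrelate within $1/\epsilon$ steps, we deduce a closed formula for the sample complexity, up to one logarithm, under pure, approximate and concentrated privacy. The answer differs from the independent case: transition counts are a sufficient statistic, yet private tests based on them can need quadratically more observations than necessary. The same construction gives a private estimator for finite families of chains, and a joint coupling of all chains of length $n$ that is optimal for every pair up to a factor $O(\log n)$.

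## 1 Introduction

Location traces, medical histories and activity logs consist of dependent observations. The statistical price of differential privacy (Dwork et al., 2006), however, is understood mainly for independent samples. For two simple i.i.d. hypotheses, Canonne et al. (2019) determined the private sample complexity up to constants and showed that a randomized, clamped log-likelihood ratio attains it. Chen et al. (2026) and Jacobsen et al. (2026) developed this theory for Gaussian differential privacy and for e-values.

Lower bounds usually come from couplings (Acharya et al., 2021). Lalanne, Garivier and Gribonval (2023) formulated this method as a transport problem between arbitrary laws on datasets. To illustrate its reach beyond independence, they considered testing between Markov chains and coupled the transitions one step at a time. This gives a lower bound, with no matching test. More recent work on private Markov chains concerns learning the chain (Benvenuti et al., 2026; Gupta et al., 2026). We know of no counterpart of the theorem of Canonne et al. for a given pair of chains. The optimal test solves a linear program, but that program has one variable per trajectory.

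This article provides such a counterpart, up to a logarithmic factor. We show that one-step statistics and one-step couplings can both be far from optimal. We replace them by a decomposition of the trajectory in which each midpoint is conditioned on the two ends of its interval. In this decomposition, the midpoint of an interval of length $\ell$ behaves like a single record with privacy parameter $\epsilon\ell$.

### 1.1 The Testing Risk and Private Tests

Let $\mathcal X$ be a finite set. A *Markov chain* is a law on $\mathcal X^n$ with any initial distribution and any transition matrices, which may depend on time. It is *stationary* if it has a single transition matrix and starts from an invariant distribution.

We identify a test between two chains $\mathbb P$ and $\mathbb Q$ with the probability $\varphi(\mathbf x)$ that it answers "$\mathbb P$" on the trajectory $\mathbf x$. Its errors are $\mathbb E_{\mathbb P}(1-\varphi)$ and $\mathbb E_{\mathbb Q}\varphi$, and its *risk* is their average. The test is $\epsilon$-differentially private ($\epsilon$-DP) if
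$$
d_{\rm ham}(\mathbf x,\mathbf y)\le1\implies \varphi(\mathbf x)\le e^\epsilon\varphi(\mathbf y)\ \text{ and }\ 1-\varphi(\mathbf x)\le e^\epsilon(1-\varphi(\mathbf y)).
$$
As in Lalanne et al., the protected unit is one observation. Protecting every window of $w$ observations at level $\epsilon_0$ is achieved by taking $\epsilon=\epsilon_0/w$, so small values of $\epsilon$ matter especially for dependent data.

Our lower bounds also cover weaker constraints. Call a test *$\eta$-stable* if $|\varphi(\mathbf x)-\varphi(\mathbf y)|\le\eta\, d_{\rm ham}(\mathbf x,\mathbf y)$. An $(\epsilon,\delta)$-DP test is $(\epsilon/2+\delta)$-stable, as one sees by adding the privacy inequalities for the two answers. A $\rho$-zCDP test (Bun and Steinke, 2016) is $\sqrt{\rho/2}$-stable by Pinsker's inequality. Further notation is collected in Appendix A.

### 1.2 A First Example

For i.i.d. data, averaging a private test over permutations shows that it may as well depend only on the histogram. The corresponding statistic for homogeneous Markov chains consists of the first state and the transition counts. It is sufficient, but restricting private tests to it can be very costly.

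Let $\mathcal X=\mathbb Z/3\mathbb Z$, start from the uniform law, and fix $0<p\le1/2$. At each step, both chains stay in place with probability $1-p$. Otherwise $\mathbb P$ moves by $+1$ and $\mathbb Q$ moves by $-1$.

**Proposition 1.** *Let $\epsilon\le1/72$. There is an $\epsilon$-DP test with risk at most $1/3$ that uses $O(1/p+1/\epsilon)$ observations. Every such test that depends only on the first state and the transition counts needs $n\ge1/(18p\epsilon)$.*

*Proof.* Put $t=\lfloor1/(2p)\rfloor$, so that $1/4\le tp\le1/2$. Let $\chi(\pm1)=\pm1$ and $\chi(0)=0$. Under $\mathbb P$, the increment $X_{i+t}-X_i$ is a binomial variable reduced modulo $3$, so
$$
\mathbb E_{\mathbb P}\,\chi(X_{i+t}-X_i)\ge tp(1-tp)-(tp)^2/2\ge1/16. \tag{1}
$$
Under $\mathbb Q$ the mean has the opposite sign. The sum of $m$ consecutive such terms has variance at most $2tm$ and sensitivity at most $4$. Add Laplace noise of scale $4/\epsilon$ and take the sign. By Chebyshev's inequality, this succeeds once $m$ is a large enough multiple of $t+1/\epsilon$.

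Now let $\varphi$ be $\epsilon$-DP, have risk at most $1/3$, and depend only on the first state and the counts. Stability forces $n\ge3$. Suppose $\mathbf x$ has $k$ jumps, and let $\mathbf x^\circ$ be $\mathbf x$ sorted in increasing order.

Overwrite the first three symbols of $\mathbf x$ with $0,1,2$. The result has at most $k+4$ runs. Shorten every run after the third to one symbol, and add the removed symbols to whichever of the first three runs has the same value. This rearrangement preserves the first state and the transition counts. It produces blocks of $0$s, $1$s and $2$s, followed by at most $k+1$ symbols. Each of the two boundaries between blocks lies within $k+4$ positions of the corresponding boundary of $\mathbf x^\circ$. The distance to $\mathbf x^\circ$ is therefore at most $3k+9$, and
$$
|\varphi(\mathbf x)-\varphi(\mathbf x^\circ)|\le\tfrac\epsilon2(3k+12).
$$
Time reversal maps $\mathbb P$ to $\mathbb Q$ and preserves $k$ and $\mathbf x^\circ$. Hence $1/3\le\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi\le\epsilon(3np+12)$, which gives the claim. ∎

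When $p=\epsilon$, the two sample sizes are of order $1/\epsilon$ and $1/\epsilon^2$. A private test must thus look at the right time scale, and in general several scales matter at once.

### 1.3 From the Hellinger Affinity to a Private Affinity

Without privacy, the optimal risk lies between $H^2/4$ and $H/2$, where $H=\sum_{\mathbf x}\sqrt{\mathbb P(\mathbf x)\mathbb Q(\mathbf x)}$ is the Hellinger affinity. For Markov chains, $H$ is a product of matrices (Kazakos, 1978). We now define a private version of this product.

**Bridges.** Extend both chains to all integer times by giving them the single state $*$ outside $\{1,\dots,n\}$. Let $K_{s,t}$ and $K'_{s,t}$ be their transition matrices from time $s$ to time $t$. Fix an integer $L\ge0$ and put $T=2^L$.

We consider integer intervals $I=[s,t]$ of length $|I|=t-s\in\{1,2,4,\dots,T\}$. If $|I|\ge2$, let $m$ be the midpoint and $I_-,I_+$ the two halves. The *bridge* of $\mathbb P$ is
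$$
p_I(z\mid a,b)=\frac{K_{s,m}(a,z)K_{m,t}(z,b)}{K_{s,t}(a,b)},
$$
taken to be uniform if the denominator vanishes. The bridge $q_I$ of $\mathbb Q$ is defined likewise.

**The recursion.** For numbers $p,q\ge0$, let
$$
g_\lambda(p,q)=\min_{|u|\le\lambda}\frac{pe^{-u}+qe^{u}}2 .
$$
The minimum is attained at the clamped log-likelihood ratio $u=[\frac12\ln(p/q)]_\lambda$. As $\lambda$ grows, $g_\lambda$ decreases from the arithmetic mean to the geometric mean. Set $W_I\equiv1$ if $|I|=1$, and otherwise
$$
W_I(a,b)=\max\Big\{e^{-\epsilon|I|/2},\ \sum_z g_{\epsilon|I|}\big(p_I(z\mid a,b),q_I(z\mid a,b)\big)\,W_{I_-}(a,z)\,W_{I_+}(z,b)\Big\}. \tag{2}
$$
By induction, $e^{-\epsilon|I|/2}\le W_I\le1$.

**The private affinity.** For a shift $\tau\in\mathbb Z/T\mathbb Z$, call $\tau+T\mathbb Z$ the *skeleton*, and call the intervals between consecutive skeleton times *blocks*. Define
$$
W^{(\tau)}=\sum_{\mathbf y}\sqrt{\mathbb P(\mathbf y)\mathbb Q(\mathbf y)}\prod_{\text{blocks }[s,t]}W_{[s,t]}(y_s,y_t),\qquad W=\frac1T\sum_\tau W^{(\tau)}, \tag{3}
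$$
where $\mathbf y$ ranges over the values of the trajectory on the skeleton. Only finitely many factors differ from $1$. The number $W^{(\tau)}\in[0,1]$ is the ordered product of the matrices with entries $\sqrt{K_{s,t}(a,b)K'_{s,t}(a,b)}\,W_{[s,t]}(a,b)$. We call $W$ the *private affinity*. It tends to $H$ as $\epsilon\to\infty$.

### 1.4 Contributions

Our main result is that $W$ plays for private tests the role that $H$ plays for ordinary ones.

**Theorem 1 (Private testing of Markov chains).** *Let $\mathbb P,\mathbb Q$ be any Markov chains on $\mathcal X^n$, and let $\epsilon>0$, $L\ge0$ and $0<\beta\le1/2$.*

1. *If an $\epsilon$-DP test has risk at most $\beta$, then $W^{(\tau)}\le2\sqrt{\beta(1-\beta)}$ for every $\tau$. In particular, every $\epsilon$-DP test has risk at least $W^2/4$. The bound on $W^{(\tau)}$ also holds if the test is only $\eta$-stable, with $\eta\ln\frac{1-\beta}\beta\le\epsilon$.*
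2. *There is a $(22L+4)\epsilon$-DP test whose two errors are at most $\frac12(W+e^{-\epsilon T})$. The test and $W$ can be computed with $O((n+T)(L+1)|\mathcal X|^3)$ real operations.*
3. *If both chains are stationary, the same error bound is achieved by an $\epsilon$-DP test on a trajectory of length $(22L+4)n$.*

The proof is given in Sections 2 and 3. Suppose that some $\epsilon$-DP test has risk $\beta$, and take the least $L$ with $e^{-\epsilon T}\le\sqrt\beta$. Our test then has errors at most $\frac32\sqrt\beta$. The price, paid in privacy or (for stationary chains) in sample size, is a factor
$$
O\Big(\ln\Big(2+\frac{\ln(1/\beta)}\epsilon\Big)\Big).
$$
This factor depends neither on $n$, nor on $|\mathcal X|$, nor on the chains.

For stationary chains the recursion leads to a closed formula. For nonnegative vectors $p,q$, let
$$
D_\lambda(p,q)=\sum_z\min\Big\{\frac{(p(z)-q(z))^2}{p(z)+q(z)},\ \lambda|p(z)-q(z)|\Big\}.
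$$
In this notation, the i.i.d. sample complexity of Canonne et al. is of order $1/D_\epsilon(p,q)$ for $\epsilon\le1$. Let the two chains have matrices $K,K'$ and invariant laws $\pi,\pi'$. Put
$$
\gamma_0=\epsilon D_1(\pi,\pi'),\qquad \gamma_t=\frac1t\sum_a(\pi\wedge\pi')(a)\,D_{\epsilon t}\big(K^t(a,\cdot),K'^t(a,\cdot)\big),\qquad \Gamma=\max_{0\le t\le1/\epsilon}\gamma_t .
$$
Let the *correlation time* $t_c$ be the least constant such that $\operatorname{Var}\sum_{i=1}^m h(X_i)\le t_c\,m\operatorname{Var}h(X_1)$ for both chains, all $m$ and all $h$. It is at most a constant times the larger mixing time (Paulin, 2015).

**Theorem 2 (Sample complexity).** *Let $0<\epsilon\le1$, and let $n^*$ be the least length at which an $\epsilon$-DP test between two stationary chains has risk at most $1/3$. Then*
$$
\frac1{\Gamma\ln(e/\epsilon)}\ \lesssim\ n^*\ \lesssim\ \frac{1+\epsilon t_c}\Gamma .
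$$
*The same bounds hold for $(\epsilon,\delta)$-DP with $\delta\le\epsilon/2$, and for $(\epsilon^2/2)$-zCDP. The logarithm cannot be removed, even when $\epsilon t_c\lesssim1$.*

The bounds are proved in Appendix B, and the last assertion in Appendix C.3. The upper bound uses a clamped statistic of the pairs $(X_i,X_{i+t})$ at the single best lag $t$. At that lag, the clamping level is $\epsilon t$.

Our tests can be combined into an estimator.

**Theorem 3 (Estimation).** *Let $(\mathbb P_\theta)_{\theta\in\Theta}$ be a family of $N$ Markov chains. Put $V_{\theta\theta}=1$, and $V_{\theta\theta'}=W(\mathbb P_\theta,\mathbb P_{\theta'})+e^{-\epsilon T}$ for $\theta\ne\theta'$. There is a $(22L+4)\epsilon$-DP estimator $\hat\theta$ such that, for all $\theta$ and all $B\subseteq\Theta$,*
$$
\mathbb P_\theta(\hat\theta\in B)\le\Big(\sum_{\theta'\in B}V_{\theta\theta'}\Big)^{1/2}\Big(\sum_{\theta'\in\Theta}V_{\theta\theta'}\Big)^{1/2}.
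$$
*In particular, let $d$ be any semi-metric on $\Theta$, and let $\beta\le1/2$ satisfy $e^{-\epsilon T}\le\sqrt\beta$. If some $\epsilon$-DP estimator is within distance $r$ of the truth with probability at least $1-\beta$ under every $\mathbb P_\theta$, then $\mathbb P_\theta(d(\hat\theta,\theta)>2r)\le3N\beta^{1/4}$ for every $\theta$.*

The estimator does not depend on $d$ or $r$. It is constructed in Section 3.2.

Finally, the method of Lalanne et al. requires a coupling of all hypotheses at once. Let $\mathcal T(\mathbb P,\mathbb Q)$ be the least expected Hamming distance over couplings of $\mathbb P$ and $\mathbb Q$. Subscripts denote marginals at the given times.

**Theorem 4 (Joint coupling).** *Let $L=\lceil\log_2n\rceil$. On one probability space there are trajectories $\mathbf X^{\mathbb P}\sim\mathbb P$, one for each Markov chain on $\mathcal X^n$, such that every pair satisfies*
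$$
\mathcal T(\mathbb P,\mathbb Q)\le\mathbb E\,d_{\rm ham}(\mathbf X^{\mathbb P},\mathbf X^{\mathbb Q})\le\mathcal B(\mathbb P,\mathbb Q)\le(12L+2)\,\mathcal T(\mathbb P,\mathbb Q),
$$
*where*
$$
\mathcal B(\mathbb P,\mathbb Q)=2\sum_{i=1}^n{\rm TV}(\mathbb P_i,\mathbb Q_i)+4\sum_{j=0}^{L-1}\sum_{m\in\mathbb Z}{\rm TV}\big(\mathbb P_{m-2^j,m,m+2^j},\mathbb Q_{m-2^j,m,m+2^j}\big).
$$

The proof is in Section 4. For arbitrary laws on $\{0,1\}^n$, a joint coupling must lose a factor of order $n$, since it embeds $\mathcal T$ into $L_1$ (Khot and Naor, 2006). Ellis (1976) showed that Markovian couplings of two Markov chains need not be optimal. Appendix C.2 gives four-state chains for which every step-by-step coupling loses a factor of order $n$.

**Origins of the tools.** Clamping and the randomized logistic test are due to Canonne et al. (2019). Generating a path by midpoints is Lévy's construction, used for couplings by Komlós, Major and Tusnády (1975). Random hierarchical decompositions are a standard tool for transport distances (Charikar, 2002; Indyk and Thaper, 2003). Definition 1 below resembles the dual form of entropy-transport problems (Liero et al., 2018), and it tensorizes by the argument of Maurey (1991). Building private estimators from pairwise tests follows Bun et al. (2019).

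## 2 Lower Bound via Bridges

We use the following notion to compare two laws.

**Definition 1.** Two laws $\mu,\nu$ on a finite product space are *$r$-close* if $\mathbb E_\mu F\cdot\mathbb E_\nu G\ge r^2$ for all positive functions $F,G$ such that
$$
F(\mathbf x)G(\mathbf y)\ge e^{-\epsilon d_{\rm ham}(\mathbf x,\mathbf y)}\quad\text{for all }\mathbf x,\mathbf y. \tag{4}
$$

**Lemma 1 (Products).** *If $\mu_i,\nu_i$ are $r_i$-close for $i=1,2$, then $\mu_1\otimes\mu_2$ and $\nu_1\otimes\nu_2$ are $r_1r_2$-close.*

*Proof.* Let $F,G$ satisfy (4), and fix $\mathbf x_2,\mathbf y_2$. Apply the first hypothesis to $e^{\epsilon d_{\rm ham}(\mathbf x_2,\mathbf y_2)}F(\cdot,\mathbf x_2)$ and $G(\cdot,\mathbf y_2)$. This gives
$$
\mathbb E_{\mu_1}F(\cdot,\mathbf x_2)\cdot\mathbb E_{\nu_1}G(\cdot,\mathbf y_2)\ge r_1^2e^{-\epsilon d_{\rm ham}(\mathbf x_2,\mathbf y_2)}.
$$
The case $r_1=0$ is trivial. Otherwise, divide each partial average by $r_1$ and apply the second hypothesis. ∎

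**Lemma 2 (One midpoint).** *Let $p,q$ be probability vectors, $\lambda>0$, $c=e^{-\lambda/2}$, and $c\le w(z)\le1$. Suppose that $\phi,\psi>0$ satisfy $\phi(z)\psi(z)\ge w(z)^2$ and $\phi(z)\psi(z')\ge c^2$ for all $z,z'$. Then*
$$
\Big(\sum_zp(z)\phi(z)\cdot\sum_zq(z)\psi(z)\Big)^{1/2}\ge\max\Big\{c,\ \sum_zg_\lambda(p(z),q(z))\,w(z)\Big\}.
$$

*Proof.* Multiply $\phi$ and divide $\psi$ by the same constant so that $\min\phi=c$. Then $\psi\ge c$, and the bound by $c$ follows.

Since $w\ge c$, we can decrease $\phi(z)$ and $\psi(z)$, keeping both at least $c$, until their product equals $w(z)^2$. This can only decrease the left-hand side. Both functions now take values in $[c,1/c]$, so $\phi=we^{-v}$ and $\psi=we^{v}$ with $|v|\le\lambda/2$.

The averages $A=\sum p\phi$ and $B=\sum q\psi$ also lie in $[c,1/c]$, so $\kappa=\frac12\ln(A/B)$ satisfies $|\kappa|\le\lambda/2$. Therefore
$$
\sqrt{AB}=\frac{Ae^{-\kappa}+Be^{\kappa}}2=\sum_zw(z)\,\frac{p(z)e^{-v(z)-\kappa}+q(z)e^{v(z)+\kappa}}2\ge\sum_zw(z)\,g_\lambda(p(z),q(z)).\qquad∎
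$$

For an interval $I$ with end values $a,b$, define a law $\mathbb P_I^{ab}$ on the interior coordinates recursively. Draw the midpoint $z$ from $p_I(\cdot\mid a,b)$, then draw the two halves independently from $\mathbb P_{I_-}^{az}$ and $\mathbb P_{I_+}^{zb}$. Define $\mathbb Q_I^{ab}$ likewise. By the Markov property, $\mathbb P$ is obtained by drawing the skeleton and then filling the blocks independently with these laws. The same is true of $\mathbb Q$.

**Lemma 3.** *The laws $\mathbb P_I^{ab}$ and $\mathbb Q_I^{ab}$ are $W_I(a,b)$-close. For every $\tau$, the chains $\mathbb P$ and $\mathbb Q$ are $W^{(\tau)}$-close.*

*Proof.* We use induction on $|I|$. If $|I|=1$, the interior is empty and (4) reads $FG\ge1$.

Otherwise, take $F,G$ satisfying (4). Let $\phi(z)$ be the average of $F$ with midpoint $z$ and halves drawn from $\mathbb P_{I_-}^{az}\otimes\mathbb P_{I_+}^{zb}$. Define $\psi(z)$ in the same way from $G$ and $\mathbb Q$. There are fewer than $|I|$ interior coordinates, so $\phi(z)\psi(z')\ge e^{-\epsilon|I|}$. When the midpoints agree, the induction hypothesis and Lemma 1 give $\phi(z)\psi(z)\ge w(z)^2$, where
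$$
w(z)=W_{I_-}(a,z)\,W_{I_+}(z,b)\in[e^{-\epsilon|I|/2},1]. \tag{5}
$$
Lemma 2 with $\lambda=\epsilon|I|$ now yields exactly the value (2).

For the whole chains, let $\phi(\mathbf y)$ and $\psi(\mathbf y)$ be the averages of $F$ and $G$ when the skeleton is set to $\mathbf y$ and the blocks are filled as above. By Lemma 1, $\sqrt{\phi(\mathbf y)\psi(\mathbf y)}$ is at least the product over blocks in (3). The Cauchy–Schwarz inequality gives
$$
\sqrt{\mathbb E_{\mathbb P}F\cdot\mathbb E_{\mathbb Q}G}\ge\sum_{\mathbf y}\sqrt{\mathbb P(\mathbf y)\mathbb Q(\mathbf y)\phi(\mathbf y)\psi(\mathbf y)}\ge W^{(\tau)}.\qquad∎
$$

**Proof of Theorem 1, part 1.** We may assume $\beta<1/2$. Let $\varphi$ be $\epsilon$-DP with risk at most $\beta$. Put $s=\beta/(1-2\beta)$ and
$$
F=\sqrt{\frac{1-\varphi+s}{\varphi+s}},\qquad G=1/F .
$$
By privacy, $\ln F$ has sensitivity at most $\epsilon$, so (4) holds. Since $(\varphi+s)(1-\varphi+s)\ge s(1+s)$, we have $F\le(1-\varphi+s)/\sqrt{s(1+s)}$ and $G\le(\varphi+s)/\sqrt{s(1+s)}$. By Lemma 3,
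$$
W^{(\tau)}\le\frac{\mathbb E_{\mathbb P}F+\mathbb E_{\mathbb Q}G}2\le\frac{\beta+s}{\sqrt{s(1+s)}}=2\sqrt{\beta(1-\beta)}.
$$

For an $\eta$-stable test, take instead $F=e^{k(1-2\varphi)}$ and $G=1/F$, with $2k=\ln\frac{1-\beta}\beta$. Then (4) holds because $2k\eta\le\epsilon$. By convexity, $F\le\varphi e^{-k}+(1-\varphi)e^{k}$, and symmetrically for $G$. Hence $W^{(\tau)}\le(1-\beta)e^{-k}+\beta e^k=2\sqrt{\beta(1-\beta)}$. ∎

## 3 Near Optimal Private Tests and Estimators

### 3.1 The bridge test

We now read the recursion (2) as the construction of a statistic. For $|I|\ge2$, put $\lambda=\epsilon|I|$, let $w$ be as in (5), and define
$$
u_I(a,z,b)=\Big[\frac12\ln\frac{p_I(z\mid a,b)}{q_I(z\mid a,b)}\Big]_\lambda,\qquad \kappa_I(a,b)=\frac12\ln\frac AB,
$$
where
$$
A=\sum_zp_I(z\mid a,b)\,w(z)\,e^{-u_I(a,z,b)},\qquad B=\sum_zq_I(z\mid a,b)\,w(z)\,e^{u_I(a,z,b)}.
$$
Both $A$ and $B$ lie in $[e^{-3\lambda/2},e^{\lambda}]$, so
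$$
|u_I|\le\epsilon|I|,\qquad|\kappa_I|\le\tfrac54\epsilon|I|. \tag{6}
$$
Set $\sigma_I=0$ if $|I|=1$. For $I=[s,t]$ with midpoint $m$, set
$$
\sigma_I(\mathbf x)=u_I(x_s,x_m,x_t)+\kappa_I(x_s,x_t)+\sigma_{I_-}(\mathbf x)+\sigma_{I_+}(\mathbf x).
$$
Let $\mathbf x^{\tau}$ be the restriction of $\mathbf x$ to the skeleton $\tau+T\mathbb Z$, and define
$$
f_\tau(\mathbf x)=\Big[\frac12\ln\frac{\mathbb P(\mathbf x^\tau)}{\mathbb Q(\mathbf x^\tau)}+\sum_{\text{blocks }I}\sigma_I(\mathbf x)\Big]_{\epsilon T},\qquad f=\frac1T\sum_\tau f_\tau .
$$
The *bridge test* is $\varphi=1/(1+e^{-2f})$.

**Lemma 4 (Accuracy).** *Both $\mathbb E_{\mathbb P}e^{-f}$ and $\mathbb E_{\mathbb Q}e^{f}$ are at most $W+e^{-\epsilon T}$.*

*Proof.* We first show by induction that the mean of $e^{-\sigma_I}$ under $\mathbb P_I^{ab}$ is at most $W_I(a,b)$. This is clear for $|I|=1$. Otherwise, the two halves are independent given the midpoint, so the mean is at most
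$$
e^{-\kappa_I}A=\sqrt{AB}\le\frac{A+B}2=\sum_zg_\lambda\big(p_I(z\mid a,b),q_I(z\mid a,b)\big)\,w(z)\le W_I(a,b).
$$

Let $R$ be the expression inside the clamp in $f_\tau$. The blocks are independent given the skeleton, so $\mathbb E_{\mathbb P}e^{-R}\le W^{(\tau)}$. Since $f_\tau\ge\min\{R,\epsilon T\}$, we get $\mathbb E_{\mathbb P}e^{-f_\tau}\le W^{(\tau)}+e^{-\epsilon T}$. Jensen's inequality gives $e^{-f}\le\frac1T\sum_\tau e^{-f_\tau}$, which proves the first bound. The second is symmetric, using $e^{\kappa_I}B=\sqrt{AB}$. ∎

Each $f_\tau$ is very sensitive to a few observations, namely the ends and midpoints of long intervals. A given observation occupies such a position for only a few shifts, so averaging removes this sensitivity.

**Lemma 5 (Sensitivity).** *The statistic $f$ has sensitivity at most $(11L+2)\epsilon$.*

*Proof.* Change the observation at time $i$. For one shift out of $T$, the time $i$ is on the skeleton, and $f_\tau$ changes by at most $2\epsilon T$. This contributes $2\epsilon$ to the change in $f$.

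For the other shifts, the skeleton term is unchanged. The change in $f_\tau$ is then at most the total change of the terms $u_I+\kappa_I$. Consider the intervals of length $2^j$, for $1\le j\le L$.

- The time $i$ is the midpoint of one of them for a fraction $2^{-j}$ of the shifts. By (6), the corresponding term changes by at most $2\epsilon2^j$.
- The time $i$ is an end of two of them for a fraction $2^{-j}$ of the shifts. By (6), each of the two terms changes by at most $\frac92\epsilon2^j$.

Each of the $L$ levels therefore contributes at most $11\epsilon$. ∎

**Proof of Theorem 1, parts 2 and 3.** Both $\ln\varphi$ and $\ln(1-\varphi)$ are $2$-Lipschitz functions of $f$. By Lemma 5, the bridge test is $(22L+4)\epsilon$-DP. Since $1-\varphi\le e^{-f}/2$ and $\varphi\le e^f/2$, Lemma 4 bounds its errors.

The quantities attached to an interval do not depend on the shift. There are $O((n+T)(L+1))$ intervals that meet $\{1,\dots,n\}$. For each of them, the transition matrices, the bridges, $W_I$ and $\sigma_I(\mathbf x)$ are obtained from those of its halves in $O(|\mathcal X|^3)$ operations. This dominates the cost.

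For stationary chains, cut a trajectory of length $(22L+4)n$ into $22L+4$ pieces of length $n$, and average $f$ over the pieces. The average has sensitivity at most $\epsilon/2$. Each piece has law $\mathbb P$ under the first hypothesis and $\mathbb Q$ under the second. By Jensen's inequality, the average satisfies the bounds of Lemma 4, whatever the dependence between the pieces. ∎

### 3.2 From tests to estimators

**Proof of Theorem 3.** Order $\Theta$ arbitrarily. For $\theta<\theta'$, let $f_{\theta\theta'}$ be the statistic $f$ for the pair $(\mathbb P_\theta,\mathbb P_{\theta'})$. Set $f_{\theta'\theta}=-f_{\theta\theta'}$ and $f_{\theta\theta}=0$. Lemma 4 gives $\mathbb E_\theta e^{-f_{\theta\theta'}}\le V_{\theta\theta'}$ for all pairs.

Let $S_\theta=\min_{\theta'}f_{\theta\theta'}$, and output $\theta$ with probability proportional to $e^{S_\theta(\mathbf x)}$. This is the exponential mechanism (McSherry and Talwar, 2007) with scores of sensitivity at most $(11L+2)\epsilon$, so it is $(22L+4)\epsilon$-DP.

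We have $e^{S_{\theta'}}\le e^{-f_{\theta\theta'}}$ and $e^{-S_\theta}\le\sum_{\theta'}e^{-f_{\theta\theta'}}$. Hence
$$
\Pr(\hat\theta\in B\mid\mathbf x)\le\min\Big\{1,\ \sum_{\theta'\in B}e^{-f_{\theta\theta'}(\mathbf x)}\cdot\sum_{\theta'\in\Theta}e^{-f_{\theta\theta'}(\mathbf x)}\Big\}.
$$
The first claim follows from $\min\{1,y\}\le\sqrt y$ and the Cauchy–Schwarz inequality.

For the second claim, let $d(\theta,\theta')>2r$. Asking whether the competing estimator is within $r$ of $\theta$ is an $\epsilon$-DP test with risk at most $\beta$. Theorem 1 gives $V_{\theta\theta'}\le3\sqrt\beta$. Every $V_{\theta\theta'}$ is at most $2$, so the bound is at most $\sqrt6\,N\beta^{1/4}$. ∎

## 4 Coupling All Markov Chains at Once

**Fact 1 (Kleinberg and Tardos, 2002; Angel and Spinka, 2019).** *For every finite set, there is a random map $\Phi$ from probability vectors to elements of the set such that $\Phi(p)\sim p$ and $\Pr(\Phi(p)\ne\Phi(q))\le2\,{\rm TV}(p,q)$ for all $p,q$.*

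Lalanne et al. apply this fact to transitions. We apply it to bridges.

**Proof of Theorem 4.** Draw a uniform shift $\tau$ and an independent map $\Phi_i$ for each time $i$. All chains share this randomness. Since $T\ge n$, at most one skeleton time $i$ lies in $\{1,\dots,n\}$. If there is one, set $X_i^{\mathbb P}=\Phi_i(\mathbb P_i)$. Then fill in the midpoints, from long intervals to short ones, by
$$
X_m^{\mathbb P}=\Phi_m\big(p_I(\cdot\mid X_s^{\mathbb P},X_t^{\mathbb P})\big).
$$
By the Markov property, $\mathbf X^{\mathbb P}\sim\mathbb P$. The first inequality follows.

Fix $\mathbb P$ and $\mathbb Q$. Each time is on the skeleton with probability $1/T$, and a disagreement there costs at most $n\le T$. These events contribute at most $2\sum_i{\rm TV}(\mathbb P_i,\mathbb Q_i)$ to the expected distance.

Call an interval of the decomposition *bad* if the two trajectories agree at its ends and disagree at its midpoint. If they agree on the skeleton, every disagreement lies inside a bad interval. To see this, descend from the block containing the disagreement and stop at the first midpoint where the trajectories differ.

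Given $\tau$, the map $\Phi_m$ is independent of the values at $s$ and $t$. So $I=[s,t]$ is bad with probability at most
$$
2\sum_{a,b}(\mathbb P_{s,t}\wedge\mathbb Q_{s,t})(a,b)\,{\rm TV}\big(p_I(\cdot\mid a,b),q_I(\cdot\mid a,b)\big)\le4\,{\rm TV}(\mathbb P_{s,m,t},\mathbb Q_{s,m,t}).
$$
Here we used $\mathbb P_{s,t}|p_I-q_I|\le|\mathbb P_{s,t}\,p_I-\mathbb Q_{s,t}\,q_I|+|\mathbb P_{s,t}-\mathbb Q_{s,t}|\,q_I$. A given interval $I$ occurs in the decomposition with probability $1/|I|$, and costs at most $|I|$ when it is bad. Summing over intervals gives the second inequality.

Finally, let $\delta_i$ be the probability of disagreement at time $i$ under an optimal coupling of $\mathbb P$ and $\mathbb Q$, so that $\sum_i\delta_i=\mathcal T(\mathbb P,\mathbb Q)$. Then ${\rm TV}(\mathbb P_i,\mathbb Q_i)\le\delta_i$ and ${\rm TV}(\mathbb P_{s,m,t},\mathbb Q_{s,m,t})\le\delta_s+\delta_m+\delta_t$. This gives the third inequality. ∎

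**Discussion: beyond the logarithm?** The logarithmic factor in Theorem 1 is unnecessary for i.i.d. data. We do not know whether a polynomial-time test can avoid it for all Markov chains, or whether it is necessary in Theorem 4. Our arguments also require the state to be observed. For hidden Markov models, the two halves of an interval are no longer independent given its midpoint.

## A Notation

We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if this holds in both directions. The symbols $\wedge$ and $\vee$ denote the pointwise minimum and maximum. The clamp $[x]_\lambda$ is the projection of $x\in[-\infty,\infty]$ onto $[-\lambda,\lambda]$. When $p=q=0$, we set $\ln(p/q)$ and all fractions with denominator $p+q$ to zero. For a measure $\mu$ and a stochastic matrix $k$, we write $(\mu\otimes k)(a,b)=\mu(a)k(a,b)$.

The Hamming distance is $d_{\rm ham}$, and ${\rm TV}$ is the total variation distance. The *sensitivity* of a statistic is its largest change when one observation is modified. Adding Laplace noise of scale $\Delta/\epsilon$ to a statistic of sensitivity at most $\Delta$ is $\epsilon$-DP (Dwork et al., 2006).

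## B Quantitative bounds for stationary chains

This appendix proves the two bounds of Theorem 2. The lower bound is proved for all $\epsilon$-stable tests, which covers the three privacy notions. The upper bound is proved with an $\epsilon$-DP test, which is also $(\epsilon^2/2)$-zCDP (Bun and Steinke, 2016).

### B.1 Properties of $D_\lambda$

Let $d_\lambda(p,q)$ denote the summand in $D_\lambda$. It is homogeneous of degree one. For $\lambda\le1$, the definition gives $\lambda D_1\le D_\lambda$ and $D_{2\lambda}\le2D_\lambda$. For probability vectors, $D_\lambda\le2\lambda$.

**Lemma 6.** *Let $0<\lambda\le1$, let $\mu,\nu$ be nonnegative vectors, and let $k,k'$ be stochastic matrices. Then*

- *(a)* $\ \frac15d_\lambda(p,q)\le\frac{p+q}2-g_\lambda(p,q)\le\frac12d_\lambda(p,q)$ *for all* $p,q\ge0$;
- *(b)* $\ D_\lambda(\mu\otimes k,\nu\otimes k')\lesssim D_\lambda(\mu,\nu)+\sum_a(\mu\wedge\nu)(a)\,D_\lambda(k(a,\cdot),k'(a,\cdot))$;
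- *(c)* $\ \sum_a(\mu\vee\nu)(a)\,D_\lambda(k(a,\cdot),k'(a,\cdot))\lesssim D_\lambda(\mu\otimes k,\nu\otimes k')$.

*Proof.* (a) The middle term is
$$
h(p,q)=\tfrac12\max_{|u|\le\lambda}\big\{(p-q)\sinh u-(p+q)(\cosh u-1)\big\}.
$$
Since $g_\lambda\ge\sqrt{pq}$, we have $h\le\frac12(\sqrt p-\sqrt q)^2\le\frac{(p-q)^2}{2(p+q)}$. Since $e^{\pm u}\ge1\pm u$, we also have $h\le\frac\lambda2|p-q|$.

For the lower bound, take $u=[(p-q)/(p+q)]_\lambda$. Then $(p-q)\sinh u\ge d_\lambda$, while $(p+q)(\cosh u-1)\le\frac35(p+q)u^2\le\frac35d_\lambda$.

(b) We use the approximate triangle inequality
$$
d_\lambda(p,r)\le8\big(d_\lambda(p,q)+d_\lambda(q,r)\big). \tag{7}
$$
To check it, assume $p\le r$. The quantity $d_\lambda(p,r)$ increases when $p$ decreases or $r$ increases, which settles the case $q\notin[p,r]$. If $q\in[p,r]$, one of the pairs $(p,q)$ and $(q,r)$ has difference at least $(r-p)/2$ and sum at most $2(p+r)$. This proves (7).

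Now apply (7) through the intermediate measures $(\mu\wedge\nu)\otimes k$ and $(\mu\wedge\nu)\otimes k'$. Homogeneity and the identity $D_\lambda(\mu,\mu\wedge\nu)+D_\lambda(\mu\wedge\nu,\nu)=D_\lambda(\mu,\nu)$ give (b).

(c) Fix $a$. Write $p=k(a,\cdot)$ and $q=k'(a,\cdot)$, and assume by symmetry that $A=\mu(a)\ge B=\nu(a)$. By (7),
$$
A\,D_\lambda(p,q)=D_\lambda(Ap,Aq)\lesssim D_\lambda(Ap,Bq)+d_\lambda(A,B).
$$
The function $h$ is a maximum of linear functions, hence subadditive. By (a), this gives $d_\lambda(A,B)\le\frac52D_\lambda(Ap,Bq)$. Summing over $a$ proves (c). ∎

### B.2 The lower bound

Suppose an $\epsilon$-stable test on $n$ observations has risk at most $1/3$. Then $1/3\le\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi\le\epsilon n$. Choose $L$ with $T\le1/\epsilon<2T$, and put $m=\lceil n/T\rceil$, so that $mT\le4n$. Regard the test as a test on $mT+1$ observations, and choose the shift whose skeleton contains $1,1+T,\dots,1+mT$. Theorem 1 gives $W^{(\tau)}\le2\sqrt2/3$. It therefore suffices to prove
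$$
1-W^{(\tau)}\lesssim mT(L+1)\Gamma. \tag{8}
$$

Inside the observation window, $W_I$ depends only on the length $\ell=2^j$ of $I$, and we denote it by $W_j$. The blocks outside the window contribute factors equal to $1$. Put $P_\ell=\pi\otimes K^\ell$, $Q_\ell=\pi'\otimes K'^\ell$, $M_\ell=(P_\ell+Q_\ell)/2$ and $\varpi=\pi\wedge\pi'$.

**Pairs.** For $\ell\le T$, Lemma 6(b) and the inequality $D_1\le D_{\epsilon\ell}/(\epsilon\ell)$ give
$$
D_1(P_\ell,Q_\ell)\lesssim(\gamma_0+\gamma_\ell)/\epsilon\lesssim\Gamma/\epsilon. \tag{9}
$$

**Bridges.** Let $\ell=2t\le T$ be a power of two, let $\lambda=\epsilon\ell$, and write $p_{ab},q_{ab}$ for the two bridges. We claim that
$$
\sum_{a,b}M_\ell(a,b)\,D_\lambda(p_{ab},q_{ab})\lesssim\ell\Gamma. \tag{10}
$$
Consider the measures $\varpi(a)K^t(a,z)K^t(z,b)$ and $\varpi(a)K'^t(a,z)K'^t(z,b)$. By stationarity, $\sum_a\varpi(a)(K^t\wedge K'^t)(a,z)\le\varpi(z)$. Lemma 6(b) thus bounds their $D_\lambda$ divergence by a constant times
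$$
\sum_a\varpi(a)\,D_\lambda(K^t(a,\cdot),K'^t(a,\cdot))\le2t\gamma_t .
$$
Conditioning these two measures on $(a,b)$ gives the bridges. Moreover, $(P_\ell\wedge Q_\ell)(a,b)\le\varpi(a)(K^\ell\vee K'^\ell)(a,b)$. So Lemma 6(c) proves (10) with $P_\ell\wedge Q_\ell$ in place of $M_\ell$.

Finally, $M_\ell\le2(P_\ell\wedge Q_\ell)+2d_1(P_\ell,Q_\ell)$ pointwise, as one sees by checking whether the ratio of the two masses exceeds $3$. Since $D_\lambda(p_{ab},q_{ab})\le2\lambda$, the second term contributes at most $4\lambda D_1(P_\ell,Q_\ell)\lesssim\ell\Gamma$, by (9). This proves (10).

**The recursion.** Let $E_j=\sum_{a,b}M_{2^j}(a,b)(1-W_j(a,b))$, so that $E_0=0$. With $w$ as in (5), the recursion (2) and Lemma 6(a) give
$$
1-W_j(a,b)\le\tfrac12D_\lambda(p_{ab},q_{ab})+\sum_z\frac{p_{ab}(z)+q_{ab}(z)}2\,(1-w(z)).
$$
We multiply by $M_\ell(a,b)$ and use the identity
$$
M_\ell\,\frac{p_{ab}+q_{ab}}2=\frac{P_\ell\,p_{ab}+Q_\ell\,q_{ab}}2-\frac{(P_\ell-Q_\ell)(p_{ab}-q_{ab})}4 .
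$$

The first term on the right is a law on triples $(a,z,b)$ whose marginals on $(a,z)$ and on $(z,b)$ both equal $M_{\ell/2}$. Since $1-w(z)\le(1-W_{j-1}(a,z))+(1-W_{j-1}(z,b))$, it contributes at most $2E_{j-1}$.

For the second term, we use $0\le1-w\le\lambda/2$ and $\|p-q\|_1^2\le2D_1(p,q)\le2D_\lambda(p,q)/\lambda$. By the inequality between arithmetic and geometric means, its contribution is at most
$$
\frac\lambda8\sum_{a,b}|P_\ell-Q_\ell|(a,b)\,\|p_{ab}-q_{ab}\|_1\lesssim\lambda D_1(P_\ell,Q_\ell)+\sum_{a,b}M_\ell(a,b)\,D_\lambda(p_{ab},q_{ab}).
$$
By (9) and (10), we obtain $E_j\le2E_{j-1}+C2^j\Gamma$ for a universal $C$. Hence $E_L\le CLT\Gamma$.

**The skeleton.** Let $H_k$ be the Hellinger affinity between the laws of the first $k+1$ skeleton observations. We use $1-\sum\sqrt{pq}\le D_1(p,q)/2$ and $\sqrt{\mathbb P\mathbb Q}\le(\mathbb P+\mathbb Q)/2$. These give $1-H_0\le\gamma_0/(2\epsilon)\le T\Gamma$. Together with Lemma 6(c) and (9), they also give
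$$
H_k-H_{k+1}\le\frac12\sum_a\frac{\pi(a)+\pi'(a)}2\,D_1(K^T(a,\cdot),K'^T(a,\cdot))\lesssim T\Gamma .
$$
Finally, a product of numbers $w_i\in[0,1]$ is at least $1-\sum_i(1-w_i)$. Applied in (3), with $\sqrt{\mathbb P\mathbb Q}\le(\mathbb P+\mathbb Q)/2$, this gives $W^{(\tau)}\ge H_m-mE_L$. This proves (8). ∎

### B.3 The upper bound

We may assume $\Gamma>0$ and $t_c<\infty$.

**The case $\Gamma=\gamma_t$ with $t\ge1$.** Put $\lambda=\epsilon t$. For each state $a$, write $p=K^t(a,\cdot)$, $q=K'^t(a,\cdot)$ and $D(a)=D_\lambda(p,q)\le2\lambda$. Define
$$
v(a,b)=\Big[\frac{p(b)-q(b)}{p(b)+q(b)}\Big]_\lambda,\qquad\tilde v(a,b)=v(a,b)-\sum_{b'}\frac{p(b')+q(b')}2\,v(a,b').
$$
We have $\sum_b(p-q)v=D(a)$ and $\sum_b(p+q)v^2\le D(a)$. So $\tilde v(a,\cdot)$ has mean $D(a)/2$ under $p$, mean $-D(a)/2$ under $q$, and variance at most $D(a)$ under both. Since $|\tilde v|\le2\lambda$, the statistic
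$$
S=\frac1t\sum_{i=1}^m\tilde v(X_i,X_{i+t})
$$
has sensitivity at most $8\epsilon$. The test takes the sign of $S$ plus Laplace noise of scale $8$.

Under $\mathbb P$, the mean of $S$ is $\mu=\frac m{2t}\mathbb E_\pi D\ge m\Gamma/2$. The drift $\frac1{2t}\sum_iD(X_i)$ has variance at most $\frac{t_cm}{4t^2}\mathbb E_\pi D^2\le\epsilon t_c\mu$. The remainder of $S$ is the average of $t$ martingales, one for each residue of $i$ modulo $t$. By convexity, its variance is at most $\frac mt\mathbb E_\pi D=2\mu$.

Chebyshev's inequality bounds the error by $(4\mu+2\epsilon t_c\mu+128)/\mu^2$, and the same argument applies under $\mathbb Q$. It suffices to take $m$ of order $(1+\epsilon t_c)/\Gamma$. The test uses $m+t$ observations, and $t\le1/\epsilon\le2/\Gamma$.

**The case $\Gamma=\gamma_0$.** Let $v=(\pi-\pi')/(\pi+\pi')$ and $S=\epsilon\sum_{i=1}^nv(X_i)$. This statistic has sensitivity at most $2\epsilon$. Its means under the two chains are $\pm\mu$ with $\mu=n\Gamma/2$, and its variances are at most $2\epsilon t_c\mu$. We conclude in the same way. ∎

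## C Examples of applications

### C.1 Two-state chains

Lalanne et al. work out their bound for chains with two states. Consider the symmetric ones, started from the uniform law, with flip probabilities $p\le1/8$ and $p(1+h)$. Assume $0<h\le1$ and $\epsilon\le p$. Here their bound gives only $n^*\gtrsim1/\epsilon$.

With flip probability $x$, the state differs after $t$ steps with probability $\frac12(1-(1-2x)^t)$. This is of order $\min\{1,pt\}$ for both chains, and the two values differ by $\Delta_t=\int_p^{p(1+h)}t(1-2x)^{t-1}dx$. Hence $\gamma_0=0$ and
$$
\gamma_t\asymp\min\Big\{\frac{\Delta_t^2}{t\min\{1,pt\}},\ \epsilon\Delta_t\Big\}.
$$
We have $\Delta_t\lesssim tph\,e^{-2pt}$ for all $t$, and $\Delta_t\asymp h$ at $t=\lfloor1/p\rfloor$. Thus $\Gamma\asymp\min\{ph^2,\epsilon h\}$. Since $t_c\le1/p$, Theorem 2 gives
$$
\frac1{\ln(e/\epsilon)}\Big(\frac1{ph^2}+\frac1{\epsilon h}\Big)\lesssim n^*\lesssim\frac1{ph^2}+\frac1{\epsilon h}.
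$$
The term $1/(ph^2)$ is the non-private sample complexity. Privacy therefore costs only a constant factor as soon as $\epsilon\ge ph$. By comparison, $\gamma_1\asymp\min\{ph^2,\epsilon ph\}$ reaches the non-private rate only when $\epsilon\gtrsim h$.

### C.2 Step-by-step couplings

Call a coupling *step-by-step* if, given the joint past, each trajectory moves according to its own transition matrix. The couplings of Lalanne et al. are of this kind.

Take states $(Z,B)\in\{0,1\}^2$, the uniform initial law, and $p\le1/2$. At each step, $B$ is replaced by a fresh uniform bit. With probability $p$, the bit $Z$ is also overwritten: by another fresh bit under $\mathbb P$, and by the previous value of $B$ under $\mathbb Q$.

Run $\mathbb Q$, and afterwards resample every bit $B_i$ that was copied into $Z$. The resulting trajectory has law $\mathbb P$, so $\mathcal T(\mathbb P,\mathbb Q)\le np/2$.

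In a step-by-step coupling, $Z$ flips with conditional probability $p/2$ in one trajectory, and with conditional probability $0$ or $p$ in the other. The probability $r_i$ that the two values of $Z_i$ differ therefore satisfies
$$
r_{i+1}\ge\tfrac p2(1-r_i)+(1-\tfrac{3p}2)\,r_i .
$$
So $r_i\ge\frac14(1-(1-2p)^{i-1})$, and the expected Hamming distance is at least $n/4-1/(8p)$. For $p=1/n$, this is $n/8$, while $\mathcal T(\mathbb P,\mathbb Q)\le1/2$.

### C.3 The logarithm in Theorem 2

Let $\epsilon\le1/2$ and $J=\lfloor\log_2(1/\epsilon)\rfloor$. The state is $(R,Y)\in\{1,\dots,J\}\times\mathbb Z/3\mathbb Z$. At each step, with probability $\epsilon$, the whole state is redrawn uniformly. Otherwise $R$ is kept, and $Y$ moves as in Section 1.2 with $p=2^{-R}$. The uniform law is invariant for both chains. Correlations at lag $k$ are at most $(1-\epsilon)^k$, so $t_c\le2/\epsilon$.

The nontrivial eigenvalues of the walks in Section 1.2 have squared modulus $1-3p(1-p)$. From a state with $R=j$, the two $t$-step laws therefore differ in $\ell_1$ norm by at most a constant times $\min\{t2^{-j},\exp(-\frac34t2^{-j})\}$. The sum of these quantities over $j$ is bounded uniformly in $t$. Since $D_{\epsilon t}(p,q)\le\epsilon t\|p-q\|_1$, we get $\Gamma\lesssim\epsilon/J$.

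On the other hand, put $t_j=2^{j-1}\le1/(2\epsilon)$ and consider
$$
S=\sum_{i=1}^m\sum_{j=1}^J\mathbb 1\{R_i=R_{i+t_j}=j\}\,\chi(Y_{i+t_j}-Y_i).
$$
On any trajectory, each observation appears in at most two nonzero terms, so $S$ has sensitivity at most $4$.

Given $R_i=j$, with probability at least $1/2$ no redraw occurs between times $i$ and $i+t_j$, and then (1) applies. After a redraw, the term has conditional mean zero. So $\mathbb E_{\mathbb P}S=-\mathbb E_{\mathbb Q}S\ge m/32$.

Each inner sum is bounded by $1$ and depends on a window of length at most $1/(2\epsilon)$. Because of the redraws, two such sums whose windows are $k$ steps apart have covariance at most $2(1-\epsilon)^k$. Thus $\operatorname{Var}S\lesssim m/\epsilon$.

Adding Laplace noise of scale $4/\epsilon$ gives a test with risk at most $1/3$ for $m$ of order $1/\epsilon$. Hence $n^*\lesssim1/\epsilon\lesssim1/(\Gamma J)$, and the lower bound of Theorem 2 is attained up to a constant.
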